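\documentclass{article}
\usepackage{amsthm,amssymb,amsmath,booktabs,cite}
\usepackage[margin=1.4in]{geometry}

\theoremstyle{plain}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vertices}{vert}
\DeclareMathOperator{\flags}{flags}
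\DeclareMathOperator{\fl}{fl}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\cvol}{cvol}
\DeclareMathOperator{\cdim}{cdim}
\def\aa{{\mathbf a}}
\def\uu{{\mathbf u}}
\def\vv{{\mathbf v}}
\def\xx{{\mathbf x}}
\def\yy{{\mathbf y}}
\def\zz{{\mathbf z}}
\def\0{{\mathbf 0}}

\title{Combinatorial Upper Bounds on the Facial Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the face lattice of a polytope limits its facial distance, whatever the realization and the norm. Let $\kappa$ be the ratio of the diameter to the facial distance. We prove that an $n$-dimensional polytope has at most $(n+1)!\,(\pi\kappa)^{(n-1)/2}$ flags, which is optimal for all $n$ and $\kappa$ up to the value of the constant $\pi$. The same method gives a bound in terms of volume that has the correct order for the simplex, the $\ell_1$ and $\ell_\infty$ balls, and the Birkhoff polytope. We also prove that, in any Euclidean norm, a $0/1$ polytope has at most $(2\kappa)^{3\kappa}$ vertices.
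\end{abstract}

\section{Introduction}

The {\em facial distance} $\Phi(\cC)$ of a polytope $\cC$ measures how far its faces are from the convex hulls of the remaining vertices. It coincides with the pyramidal width, and it owes its prominence to the Frank-Wolfe algorithm~\cite{LJ,PR}. If $f$ is $L$-smooth and $\mu$-strongly convex, then several variants of this algorithm solve $\min_{\xx\in\cC}f(\xx)$ to relative accuracy $\epsilon$ in
\[
\cO\left(\frac{L}{\mu}\cdot\kappa(\cC)^2\cdot\log\frac1\epsilon\right)
\ \text{ iterations, where }\ \kappa(\cC):=\frac{\diam(\cC)}{\Phi(\cC)}.
\]

Pe\~na and Wirth~\cite{PW} gave rules for computing $\Phi(\cC)$ and for bounding it from below, and they conjectured a universal upper bound. Deza, Mart\'inez-Rubio, Pe\~na, and Wirth~\cite{DMPW} proved the conjecture. They showed that in the Euclidean norm the regular simplex uniquely minimizes $\kappa$ among $n$-dimensional polytopes, and so
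\begin{equation}\label{eq.dmpw}
\kappa(\cC)\ge\sqrt{n/2}.
\end{equation}
To our knowledge this is the strongest bound available for general polytopes. Since it sees only the dimension, it does not explain why $\kappa$ is of order $n^{3/4}$ for the Birkhoff polytope and equal to $n$ for the cube. It also fails in other norms, as the standard simplex has $\kappa=1$ in the $\ell_1$ norm. Much smaller distances are known to occur for specially constructed lattice polytopes~\cite{kissing} and for random polytopes~\cite{RS}.

We ask which features of a polytope force $\kappa$ to be large, and whether a preconditioner, another norm, or another formulation can undo their effect. We identify three such features.
\begin{itemize}
\item {\em Many flags.} In every norm, an $n$-dimensional polytope has at most
\[
(n+1)!\,(\pi\kappa)^{(n-1)/2}
\]
flags. For all $n$ and $\kappa$ this is optimal up to the value of the constant $\pi$ (Theorem~\ref{thm.flags}).
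\item {\em Large volume.} In the Euclidean norm, if $\Delta$ is a regular simplex with the same dimension and diameter as $\cC$, then
\[
\kappa(\cC)\ge\sqrt{\frac{n}{\pi e}}\cdot\left(\frac{\vol(\cC)}{\vol(\Delta)}\right)^{1/n}
\]
(Theorem~\ref{thm.volume}). This is asymptotically within a factor of $6$ of the exact value for the simplex, the $\ell_1$ and $\ell_\infty$ balls, and the Birkhoff polytope.
\item {\em Many vertices.} In any Euclidean norm, a $0/1$ polytope of any dimension has at most $(2\kappa)^{3\kappa}$ vertices, whereas the cube has $2^{\kappa}$. An $n$-dimensional $0/1$ polytope with $2^{\Omega(n)}$ vertices has $\kappa=\Omega(n)$, and so does every polytope that projects onto it (Corollary~\ref{cor.vertices}).
\end{itemize}
The first two bounds come from one inequality, which relates $\Phi(\cC)$ to an invariant of the face lattice that we call the {\em combinatorial volume}. That inequality also shows that every realization of the permutahedron has $\kappa=\Omega(n^3)$ in every norm, which is the correct order. These results limit what an analysis based on $\kappa$ can guarantee. They are not lower bounds on the running time of an algorithm.

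Our arguments have several antecedents. The flag bound resembles the theorem of Andrews~\cite{Andrews} on lattice polytopes and its extension to flags~\cite{BL}. Volume products were used to count faces of approximating polytopes in~\cite{AAFM}. The constants in those results depend on the dimension. Flag simplices of a polytope and of its polar are studied together in~\cite{BSW,FVW}, and Winter~\cite{Winter} bounds a volume product from above by the number of flags. Our inequality goes in the opposite direction. The bound on vertices adapts techniques from complexity theory, namely the use of Markov's polynomial inequality by Nisan and Szegedy~\cite{NS} and the random restrictions in Sherstov's proof~\cite{Sherstov} of Razborov's bound for set disjointness~\cite{Razborov}.

Section~\ref{sec.prelim} fixes notation and collects the classical facts that we need. Section~\ref{sec.cvol} proves the inequality for the combinatorial volume. Sections~\ref{sec.flags}, \ref{sec.volume}, and~\ref{sec.vertices} treat flags, volume, and vertices respectively. Section~\ref{sec.examples} tests the bounds on familiar polytopes, and Section~\ref{sec.conjecture} states the question that we leave open.

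\section{Preliminaries}\label{sec.prelim}

Throughout, $\cC$ is a polytope of dimension $n\ge1$ in a normed space. By passing to its affine hull we may assume that $\cC\subseteq\R^n$. We write $\|\cdot\|^*$ for the dual norm, $B$ and $B^*$ for the unit balls of the two norms, and $\omega_n$ for the volume of the $\ell_2$ unit ball. A norm is {\em Euclidean} if it is induced by some inner product. Statements about Euclidean norms therefore cover all linear preconditioners.

Faces are nonempty unless stated otherwise, and a face $F$ is {\em proper} if $F\ne\cC$. As in~\cite{PW}, we put $\cC[F]:=\conv(\vertices(\cC)\setminus F)$.

\begin{definition}[facial distance and condition number]
Let
\[
\Phi(\cC):=\min_{F\text{ proper face}}\dist(F,\cC[F]),\qquad
\kappa(\cC):=\frac{\diam(\cC)}{\Phi(\cC)}\ge1.
\]
\end{definition}

\begin{definition}[flags]
A {\em flag} of $\cC$ is a chain of faces $F_0\subset F_1\subset\dots\subset F_n=\cC$ with $\dim F_k=k$. We denote the set of flags by $\flags(\cC)$ and put
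\[
\fl(\cC):=\frac{|\flags(\cC)|}{(n+1)!}.
\]
\end{definition}
A simplex has $\fl=1$. Every polytope has $\fl\ge1$, because each $k$-dimensional face has at least $k+1$ facets.

The {\em intrinsic norm} $\|\cdot\|_\cC$ is the norm with unit ball $\cC-\cC$. In this norm $\cC$ has diameter one. Any other norm satisfies $\|\xx\|\le\diam(\cC)\,\|\xx\|_\cC$, and so the intrinsic norm minimizes $\kappa(\cC)$.

We use the facial distance through the following dual description.

\begin{lemma}\label{lem.normal}
For each proper face $F$ there is a vector $\aa_F$ such that $\|\aa_F\|^*=1$, the function $\ip{\aa_F}{\cdot}$ is constant on $F$, and
\[
\ip{\aa_F}{\vv-\xx}\ge\Phi(\cC)\quad\text{for all }\xx\in F,\ \vv\in\vertices(\cC)\setminus F.
\]
\end{lemma}
\begin{proof}
By~\cite[Lemma 3.3]{PW}, $\dist(\aff(F),\cC[F])\ge\Phi(\cC)$. Hence the convex set $\cC[F]-\aff(F)$ misses the open ball of radius $\Phi(\cC)$ about $\0$. By separation, some $\aa_F$ of dual norm one satisfies $\ip{\aa_F}{\cdot}\ge\Phi(\cC)$ on this set. This linear function is bounded above on $\aff(F)$, so it is constant there.
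\end{proof}

The Brunn-Minkowski inequality gives $2^n\vol(\cC)\le\vol(\cC-\cC)\le\diam(\cC)^n\vol(B)$, and the Blaschke-Santal\'o inequality states that $\vol(B)\vol(B^*)\le\omega_n^2$ (see~\cite{Schneider}). Thus
\begin{equation}\label{eq.santalo}
\vol(\cC)\vol(B^*)\le\omega_n^2\,(\diam(\cC)/2)^n.
\end{equation}
We also use the elementary estimates
\begin{equation}\label{eq.elementary}
\omega_n^{2/n}\le\frac{2\pi e}{n},\qquad n!\ge\left(\frac{n+1}{e}\right)^n,\qquad n!\,\omega_n^2\le2^{n+1}\pi^{n-1}.
\end{equation}
The last one follows from $n!\,\omega_n\omega_{n-1}=2^n\pi^{n-1}$ and $\omega_n\le2\omega_{n-1}$.

\section{Combinatorial volume}\label{sec.cvol}

Theorem~\ref{thm.cvol} below bounds the facial distance by an invariant of the face lattice. The invariant imitates the formula for the volume of a polytope as a sum of pyramids over its facets.

\begin{definition}[combinatorial volume]\label{def.cvol}
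A point has $\cvol=1$. For a polytope $F$ of dimension $k\ge1$ let
\[
\cvol(F):=\frac1k\,\max_{\lambda}\sum_{G\text{ facet of }F}\sqrt{1-\lambda(G)}\cdot\cvol(G),
\]
where $\lambda$ ranges over the probability distributions on $\vertices(F)$, and $\lambda(G)$ is the total mass of the vertices in $G$.
\end{definition}

If $\lambda$ is uniform on $k+1$ affinely independent vertices of $F$, then $1-\lambda(G)\ge1/(k+1)$ for each facet $G$. By induction,
\begin{equation}\label{eq.cvol.flags}
\cvol(\cC)\ge\frac{|\flags(\cC)|}{n!\sqrt{(n+1)!}}=\sqrt{\frac{n+1}{n!}}\cdot\fl(\cC).
\end{equation}

\begin{theorem}\label{thm.cvol}
For every polytope $\cC\subseteq\R^n$ of dimension $n$ and every norm,
\begin{equation}\label{eq.main}
\Phi(\cC)^n\cdot\cvol(\cC)^2\le\vol(\cC)\vol(B^*).
\end{equation}
Consequently
\begin{equation}\label{eq.main.kappa}
\kappa(\cC)\ge2\left(\frac{\cvol(\cC)}{\omega_n}\right)^{2/n}\ge\frac{n}{\pi e}\,\cvol(\cC)^{2/n}.
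\end{equation}
\end{theorem}

Example~\ref{ex.equality} shows that both the simplex and the cube attain equality in~\eqref{eq.main} for suitable norms. The proof assigns to each flag one simplex in $\cC$ and one in $B^*$. A large facial distance prevents the two from being small at the same time.

\begin{lemma}\label{lem.pairing}
Let $\aa_F$ be as in Lemma~\ref{lem.normal}, and choose a point $\xx_F\in F$ for every face $F$, including $F=\cC$. Then
\[
\frac1{n!}\sum_{\flags(\cC)}\ \prod_{k=1}^n\sqrt{\ip{\aa_{F_{k-1}}}{\xx_{F_k}-\xx_{F_{k-1}}}}\ \le\ \sqrt{\vol(\cC)\vol(B^*)}.
\]
\end{lemma}
\begin{proof}
The inner products are nonnegative by Lemma~\ref{lem.normal}. By continuity we may assume that each $\xx_F$ lies in the relative interior of $F$. For a flag $\mathcal F=(F_0,\dots,F_n)$ put
\[
S_{\mathcal F}:=\conv\{\xx_{F_0},\dots,\xx_{F_n}\}\subseteq\cC,\qquad
T_{\mathcal F}:=\conv\{\0,\aa_{F_0},\dots,\aa_{F_{n-1}}\}\subseteq B^*.
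\]
The simplices $S_{\mathcal F}$ form a barycentric subdivision of $\cC$. The set of minimizers of $\ip{\aa_F}{\cdot}$ on $\cC$ is exactly $F$, so $\aa_F$ lies in the relative interior of the inner normal cone of $F$. The cones spanned by the simplices $T_{\mathcal F}$ therefore form a barycentric subdivision of the normal fan of $\cC$, and in particular their interiors are disjoint. Hence
\[
\sum_{\mathcal F}\vol(S_{\mathcal F})=\vol(\cC),\qquad\sum_{\mathcal F}\vol(T_{\mathcal F})\le\vol(B^*).
\]
Consider the $n\times n$ matrix with entries $\ip{\aa_{F_{i-1}}}{\xx_{F_j}-\xx_{F_{j-1}}}$. The absolute value of its determinant is $n!\vol(T_{\mathcal F})\cdot n!\vol(S_{\mathcal F})$. If $j<i$ then $\xx_{F_j},\xx_{F_{j-1}}\in F_{i-1}$ and the entry is zero. The matrix is thus triangular, and
\[
(n!)^2\vol(S_{\mathcal F})\vol(T_{\mathcal F})=\prod_{k=1}^n\ip{\aa_{F_{k-1}}}{\xx_{F_k}-\xx_{F_{k-1}}}.
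\]
Take square roots, sum over the flags, and apply the Cauchy-Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.cvol}]
For each face $F$ let $\lambda_F$ attain the maximum in Definition~\ref{def.cvol}, with $\lambda_F$ a point mass if $F$ is a vertex. Let $\xx_F$ be the mean of $\lambda_F$. Unrolling the definition gives
\[
\cvol(\cC)=\frac1{n!}\sum_{\flags(\cC)}\ \prod_{k=1}^n\sqrt{1-\lambda_{F_k}(F_{k-1})}.
\]
If $G$ is a facet of $F$, then by Lemma~\ref{lem.normal}
\begin{equation}\label{eq.step}
\ip{\aa_G}{\xx_F-\xx_G}=\sum_{\vv\in\vertices(F)\setminus G}\lambda_F(\vv)\ip{\aa_G}{\vv-\xx_G}\ge\Phi(\cC)\,(1-\lambda_F(G)).
\end{equation}
Lemma~\ref{lem.pairing} now yields~\eqref{eq.main}. Combining it with~\eqref{eq.santalo} and~\eqref{eq.elementary} gives~\eqref{eq.main.kappa}.
\end{proof}

\section{Flags}\label{sec.flags}

Theorem~\ref{thm.flags} below determines, up to an absolute constant factor, the smallest condition number that is compatible with having at least a given number of flags.

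\begin{theorem}\label{thm.flags}
Let $n\ge2$.
\begin{itemize}
\item[(a)] For every $n$-dimensional polytope $\cC$ and every norm,
\[
|\flags(\cC)|\le(n+1)!\,\big(\pi\,\kappa(\cC)\big)^{(n-1)/2}.
\]
\item[(b)] For every $K\ge1$ there are an $n$-dimensional polytope $\cC$ and a norm such that $\kappa(\cC)\le K$ and
\[
|\flags(\cC)|\ge(n+1)!\,(K/2200)^{(n-1)/2}.
\]
If $K\ge8(n-1)^2$, then the norm can be taken to be Euclidean.
\end{itemize}
\end{theorem}

Part (b) relies on the next lemma. Call a polytope {\em $K$-gapped} if for each proper face $F$ there is an affine function $h_F$ that vanishes on $F$ and takes values in $[1,K]$ at the remaining vertices. The linear part of such a function is at most $K$ on $\cC-\cC$. Thus $1\le h_F(\yy)-h_F(\xx)\le K\|\yy-\xx\|_\cC$ for $\xx\in F$ and $\yy\in\cC[F]$, and a $K$-gapped polytope has $\kappa\le K$ in its intrinsic norm.

\begin{lemma}\label{lem.construction}
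For all integers $d,M\ge1$ there is an $8d^2M^2$-gapped polytope $\cC_{d,M}$ of dimension $d+1$ with $\fl(\cC_{d,M})\ge d!\,M^d/(d+2)$. Moreover $\kappa(\cC_{d,M})\le8d^2M^2$ in some Euclidean norm.
\end{lemma}
\begin{proof}
Let $\psi$ be the piecewise linear function that interpolates $u\mapsto u^2$ at the integers. For $\zz\in[0,M]^d$ put $z_0:=0$ and
\[
q(\zz):=\sum_{0\le i<j\le d}\psi(z_j-z_i).
\]
The function $q$ is convex. It has at most $d^2$ terms, so $0\le q\le d^2M^2$. Let
\[
\cC_{d,M}:=\{(\zz,t)\;|\;\zz\in[0,M]^d,\ q(\zz)\le t\le2d^2M^2\}.
\]
The hyperplanes $z_j-z_i\in\Z$ cut $[0,M]^d$ into $d!\,M^d$ simplices with integer vertices (the Freudenthal triangulation), and these are the maximal regions on which $q$ is affine. Hence $\cC_{d,M}$ has integer vertices, and the graph of $q$ consists of $d!\,M^d$ facets with $(d+1)!$ flags each. This proves the bound on $\fl$.

Let $F$ be a proper face and let $(\yy,\bar t)$ be a point in its relative interior. Put $\alpha_{ij}:=\lfloor y_j-y_i\rfloor$, $\beta_{ij}:=\lceil y_j-y_i\rceil$, and
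\[
g(\zz,t):=t-\sum_{i<j}\big((\alpha_{ij}+\beta_{ij})(z_j-z_i)-\alpha_{ij}\beta_{ij}\big)
=t-q(\zz)+\sum_{i<j}\psi_{ij}(z_j-z_i),
\]
where $\psi_{ij}$ is the piecewise linear function that interpolates $u\mapsto(u-\alpha_{ij})(u-\beta_{ij})$ at the integers. On $[-M,M]$ we have $0\le\psi_{ij}\le4M^2$, and $\psi_{ij}$ vanishes exactly on $[\alpha_{ij},\beta_{ij}]$. Thus $0\le g\le6d^2M^2$ on $\cC_{d,M}$. Let $h_F$ be the sum of those among the nonnegative functions
\[
g,\qquad2d^2M^2-t,\qquad z_i,\qquad M-z_i\qquad(i=1,\dots,d)
\]
that vanish at $(\yy,\bar t)$.

The zero set of $h_F$ in $\cC_{d,M}$ is a face. To see that it equals $F$, we check that it has $(\yy,\bar t)$ in its relative interior. If $\bar t>q(\yy)$, then near this point the polytope is defined by the box constraints alone, and $h_F$ is the sum of the active ones. If $\bar t=q(\yy)$, then the zero set is the graph of $q$ over $\{\zz\;|\;\alpha_{ij}\le z_j-z_i\le\beta_{ij}\text{ for all }i<j\}$, and $\yy$ lies in the relative interior of this set.

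Since $h_F$ has integer coefficients, it is at least one at each vertex outside $F$. The functions $g$ and $2d^2M^2-t$ are never both selected, so $h_F\le6d^2M^2+dM\le8d^2M^2$.

Finally, in the norm $\|(\zz,t)\|^2:=\|\zz\|_2^2+t^2/(d^3M^2)$ the squared diameter is at most $5dM^2$. In absolute value, the coefficient of each $z_i$ in $h_F$ is at most $2dM+1\le3dM$ and that of $t$ is at most one. The linear part of $h_F$ therefore has squared dual norm at most $10d^3M^2$, and $\kappa\le\sqrt{50}\,d^2M^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.flags}]
(a) It suffices to treat the intrinsic norm, for which $\Phi(\cC)=1/\kappa(\cC)$. For each face $F$ of dimension $k<n$ let $\xx_F$ be the average of $k+1$ affinely independent vertices of $F$. As in~\eqref{eq.step}, the $k$-th inner product in Lemma~\ref{lem.pairing} is at least $\Phi(\cC)/(k+1)$ for $k<n$.

Let $\xx_\cC$ be the centroid of $\cC$. By Minkowski's inequality for the centroid (see~\cite{Schneider}), the value of a linear function at $\xx_\cC$ exceeds its minimum on $\cC$ by at least a $1/(n+1)$ fraction of the length of its range on $\cC$. In the intrinsic norm that length is the dual norm. So the $n$-th inner product is at least $1/(n+1)$. Lemma~\ref{lem.pairing} and~\eqref{eq.santalo} give
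\[
\left(\frac{|\flags(\cC)|}{n!}\right)^2\frac{\kappa(\cC)^{-(n-1)}}{(n+1)!}\le\frac{\omega_n^2}{2^n}.
\]
By~\eqref{eq.elementary}, it follows that
\[
\fl(\cC)^2\le\frac{n!\,\omega_n^2}{(n+1)\,2^n}\,\kappa(\cC)^{n-1}\le(\pi\,\kappa(\cC))^{n-1}.
\]

(b) Put $s:=\sqrt{K/8}$. Since $(s/(6e))^2\ge K/2200$, it suffices to find a $K$-gapped polytope with $\fl\ge(s/(6e))^{n-1}$.

Suppose first that $s\ge d:=n-1$, and take $\cC_{d,M}$ with $M=\lfloor s/d\rfloor\ge s/(2d)$. Since $d+2\le3^d$, we get $\fl\ge(dM/(3e))^d\ge(s/(6e))^d$. This case also proves the last statement of the theorem. If $s\le6e$, take a simplex, which is $1$-gapped.

It remains to treat $6e<s<n-1$. Put $b:=\lceil s/2\rceil$ and write $n+1=r_1+\dots+r_p$ with integers $r_i\in[b,2b-1]$. The polytope $\cC_i:=\cC_{r_i-2,1}$ has dimension $r_i-1$, and it is $K$-gapped because $r_i-2\le s$. Since $r^3\le3^r$ for all positive integers $r$,
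\[
\fl(\cC_i)\ge\frac{r_i!}{r_i^3}\ge\left(\frac{r_i}{3e}\right)^{r_i}\ge\left(\frac{s}{6e}\right)^{r_i}.
\]
Let $\cC$ be the join of $\cC_1,\dots,\cC_p$, which has dimension $n$. With empty faces included, its face lattice is the product of the face lattices of the $\cC_i$. A flag of $\cC$ is thus an interleaving of flags of the $\cC_i$, and so
\[
\fl(\cC)=\prod_i\fl(\cC_i)\ge(s/(6e))^{n+1}\ge(s/(6e))^{n-1}.
\]
An affine function on a join can be prescribed independently on each part. Given a proper face $F$ of $\cC$, prescribe on $\cC_i$ the function $1$, $h_{F\cap\cC_i}$, or $0$, according as $F\cap\cC_i$ is empty, proper, or all of $\cC_i$. This shows that $\cC$ is $K$-gapped.
\end{proof}

\section{Volume}\label{sec.volume}

Theorem~\ref{thm.volume} below shows that a polytope that fills a large part of an ellipsoid is ill conditioned. Its second part refines~\eqref{eq.dmpw}, at the cost of a constant factor.

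\begin{theorem}\label{thm.volume}
Let $\cC\subseteq\R^n$ be a polytope of dimension $n$.
\begin{itemize}
\item[(a)] For every norm and every ellipsoid $E\supseteq\cC$,
\[
\kappa(\cC)\ge\frac{2n}{e}\left(\frac{\vol(\cC)}{\vol(E)}\right)^{2/n}.
\]
\item[(b)] If the norm is Euclidean and $\Delta$ is a regular $n$-dimensional simplex with $\diam(\Delta)=\diam(\cC)$, then
\[
\kappa(\cC)\ge\sqrt{\frac{n}{\pi e}}\cdot\max\left\{\frac{|\flags(\cC)|}{|\flags(\Delta)|},\ \frac{\vol(\cC)}{\vol(\Delta)}\right\}^{1/n}.
\]
\end{itemize}
\end{theorem}

At first sight a large volume only weakens~\eqref{eq.main}. The next lemma shows that it also forces a large combinatorial volume, which enters~\eqref{eq.main} squared.

\begin{lemma}\label{lem.john}
Let $c_n:=\sqrt{n!}\,\big(n/(n+1)\big)^{n/2}$. For every ellipsoid $E\supseteq\cC$,
\[
\cvol(\cC)\ge c_n\,\omega_n\,\frac{\vol(\cC)}{\vol(E)}.
\]
\end{lemma}
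\begin{proof}
We use induction on $n$. A segment has $\cvol=\sqrt2=c_1\omega_1$, so let $n\ge2$. We may assume that $E$ is the ellipsoid of least volume containing $\cC$. Both sides are affine invariant, so we may also assume that $E$ is the $\ell_2$ unit ball. John's theorem~\cite{John} then provides a probability distribution $\lambda$ on $\cC\cap\partial E\subseteq\vertices(\cC)$ with mean $\0$ and covariance $I/n$. In particular $\0$ is an interior point of $\cC$.

Let $G$ be a facet with outer unit normal $\uu$, whose hyperplane is at distance $r=r_G\in(0,1)$ from $\0$. For $\vv$ drawn from $\lambda$, the random variable $r-\ip{\uu}{\vv}$ has mean $r$ and second moment $r^2+1/n$, and it vanishes when $\vv\in G$. By the Cauchy-Schwarz inequality,
\[
1-\lambda(G)\ge\frac{r^2}{r^2+1/n}.
\]
The facet $G$ lies in an $(n-1)$-dimensional ball of radius $\sqrt{1-r^2}$. The induction hypothesis therefore gives
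\[
\sqrt{1-\lambda(G)}\cdot\cvol(G)\ge\frac{c_{n-1}\,r\vol_{n-1}(G)}{\sqrt{(r^2+1/n)(1-r^2)^{n-1}}}.
\]
The number $(n-1)(r^2+1/n)$ and $n-1$ copies of $1-r^2$ have arithmetic mean $1-1/n^2$. By the AM-GM inequality,
\[
(r^2+1/n)(1-r^2)^{n-1}\le\frac{(1-1/n^2)^n}{n-1}=\frac{(n+1)^n(n-1)^{n-1}}{n^{2n}}=\frac{c_{n-1}^2}{c_n^2}.
\]
Summing over the facets, we get
\[
\cvol(\cC)\ge\frac{c_n}{n}\sum_Gr_G\vol_{n-1}(G)=c_n\vol(\cC).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.volume}]
(a) Insert Lemma~\ref{lem.john} in the first inequality of~\eqref{eq.main.kappa}, and note that $c_n^{2/n}\ge n/e$ by~\eqref{eq.elementary}.

(b) Choose coordinates in which the norm is $\ell_2$. Put $D:=\diam(\cC)$ and $Z:=\sqrt{n!}\,\cvol(\cC)$. By~\eqref{eq.cvol.flags}, $Z\ge\fl(\cC)$. By Jung's theorem, $\cC$ lies in a ball of radius $D\sqrt{n/(2n+2)}$. Lemma~\ref{lem.john} applied to this ball gives
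\[
Z\ge n!\,(\sqrt2/D)^n\vol(\cC)=\sqrt{n+1}\cdot\frac{\vol(\cC)}{\vol(\Delta)}.
\]
Thus $Z$ is at least the maximum in the statement. By~\eqref{eq.main} and the last display,
\[
\Phi(\cC)^nZ^2\le n!\vol(\cC)\,\omega_n\le Z\,(D/\sqrt2)^n\,\omega_n.
\]
Hence $\kappa(\cC)\ge\sqrt2\,\omega_n^{-1/n}Z^{1/n}\ge\sqrt{n/(\pi e)}\,Z^{1/n}$.
\end{proof}

\section{Vertices}\label{sec.vertices}

The bounds so far involve $n$-th roots, so they barely register complexity that is confined to a face of small dimension. Theorem~\ref{thm.cdim} below has no such defect. It is stated in terms of a second invariant of the face lattice.

\begin{definition}[cubical dimension]
The {\em cubical dimension} $\cdim(\cC)$ is the largest $d$ for which there are vertices $\vv_\sigma$, $\sigma\in\{-1,1\}^d$, and faces $G_i^{\varepsilon}$, $i\in\{1,\dots,d\}$, $\varepsilon\in\{-1,1\}$, such that
\[
\vv_\sigma\in G_i^{\varepsilon}\iff\sigma_i=\varepsilon.
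\]
\end{definition}
The vertices $\vv_\sigma$ need not form a face, and their convex hull need not be a cube.

\begin{theorem}\label{thm.cdim}
Let $\cC$ be a polytope of dimension $n$. In every Euclidean norm,
\[
\kappa(\cC)\ge\frac{\cdim(\cC)}{2\sqrt2}.
\]
In every norm, $\kappa(\cC)\ge\cdim(\cC)/(24\lceil\log_2(n+1)\rceil^2)$.
\end{theorem}
\begin{proof}
Put $d:=\cdim(\cC)$, $\Phi:=\Phi(\cC)$, and $D:=\diam(\cC)$. Choose coordinates so that $\|\xx\|_2\le\|\xx\|\le\beta\|\xx\|_2$. We can take $\beta=1$ for a Euclidean norm and, by John's theorem, $\beta=\sqrt n$ in general. Then $\|\aa\|_2\le\beta\|\aa\|^*$ for all $\aa$.

For nonempty $J\subseteq\{1,\dots,d\}$ and $\sigma\in\{-1,1\}^d$, the face $F=\bigcap_{i\in J}G_i^{\sigma_i}$ contains $\vv_\tau$ exactly when $\tau$ and $\sigma$ agree on $J$. In particular it is a proper face. Put $\aa_J(\sigma):=\aa_F$, and put $\aa_\emptyset(\sigma):=\0$. By Lemma~\ref{lem.normal}, the number $\ip{\aa_J(\sigma)}{\vv_\tau-\vv_\sigma}$ is zero if $\tau$ and $\sigma$ agree on $J$, and it lies in $[\Phi,D]$ otherwise.

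\medskip\noindent
{\em Step 1: a polynomial with a large derivative.} Let $\rho\in[-1,1]$. Include each index in $J$ with probability $1/4$, draw $\sigma$ uniformly, and obtain $\tau$ from $\sigma$ by flipping each sign with probability $(1-\rho)/2$, all independently. Define
\[
p(\rho):=\E\ip{\aa_J(\sigma)}{\vv_\tau-\vv_\sigma}.
\]
An index is both in $J$ and flipped with probability $(1-\rho)/8$. Hence $p(1)=0$ and
\[
\Phi\cdot\left(1-\left(1-\tfrac{1-\rho}{8}\right)^d\right)\le p(\rho)\le D.
\]
The function $p$ is a polynomial. Dividing by $1-\rho$ and letting $\rho\to1$ gives
\begin{equation}\label{eq.derivative}
|p'(1)|\ge d\,\Phi/8.
\end{equation}

\medskip\noindent
{\em Step 2: decay of the coefficients.} With $\sigma^S:=\prod_{i\in S}\sigma_i$, consider the Fourier expansions $\vv_\sigma=\sum_S\hat\vv_S\,\sigma^S$ and $\aa_J(\sigma)=\sum_S\hat\aa_{J,S}\,\sigma^S$. Since $\aa_J(\sigma)$ depends only on the signs indexed by $J$, we have $\hat\aa_{J,S}=\0$ unless $S\subseteq J$. Since $\E[\tau^S\,|\,\sigma]=\rho^{|S|}\sigma^S$, it follows that
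\[
p(\rho)=\sum_{j=1}^d(\rho^j-1)\gamma_j,\qquad\gamma_j:=\E_J\sum_{S\subseteq J,\ |S|=j}\ip{\hat\aa_{J,S}}{\hat\vv_S}.
\]
Let $\sigma'$ be an independent copy of $\sigma$. Parseval's identity gives
\[
\sum_S\|\hat\aa_{J,S}\|_2^2\le\beta^2,\qquad\sum_{S\ne\emptyset}\|\hat\vv_S\|_2^2=\tfrac12\,\E\|\vv_\sigma-\vv_{\sigma'}\|_2^2\le\tfrac12D^2.
\]
The probability that $S\subseteq J$ is $4^{-|S|}$. So for every integer $\ell\ge0$, the Cauchy-Schwarz inequality over the pairs $(J,S)$ yields
\begin{equation}\label{eq.tail}
\sum_{j>\ell}j|\gamma_j|\le\beta\left(\sum_{|S|>\ell}|S|^2\,4^{-|S|}\,\|\hat\vv_S\|_2^2\right)^{1/2}\le\frac{\beta D}{\sqrt2}\,\max_{j>\ell}\,j2^{-j}.
\end{equation}

\medskip\noindent
{\em Step 3: comparison.} For a Euclidean norm take $\ell=0$. Then~\eqref{eq.derivative} and~\eqref{eq.tail} give $d\,\Phi/8\le D/(2\sqrt2)$, which is the first claim.

For a general norm take $\ell=\lceil\log_2(n+1)\rceil\ge1$. Since $j2^{-j}\le\sqrt2\cdot2^{-j/2}$, the right-hand side of~\eqref{eq.tail} is at most $D$. The truncation $p_\ell(\rho):=\sum_{j\le\ell}(\rho^j-1)\gamma_j$ therefore satisfies $|p'(1)-p_\ell'(1)|\le D$, and on $[-1,1]$ it satisfies $|p-p_\ell|\le2\sum_{j>\ell}|\gamma_j|\le D$. Markov's inequality for polynomials of degree at most $\ell$ gives
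\[
|p_\ell'(1)|\le\ell^2\max_{[-1,1]}|p_\ell|\le2\ell^2D.
\]
Hence $d\,\Phi/8\le3\ell^2D$, which is the second claim.
\end{proof}

The next corollary applies to $\cQ=\cC$, and also to every bounded extended formulation of $\cC$.

\begin{corollary}\label{cor.vertices}
Suppose the $n$-dimensional polytope $\cC$ is the image of a polytope $\cQ$ under an affine map, and let $\kappa:=\kappa(\cQ)$ in some Euclidean norm.
\begin{itemize}
\item[(a)] If $\cC$ is a $0/1$ polytope, then $|\vertices(\cC)|\le(2\kappa)^{3\kappa}$.
\item[(b)] If $\cC$ is a $0/1$ polytope with at least $2^{\epsilon n}$ vertices, where $0<\epsilon\le1$, then $\kappa\ge\epsilon n/(7\ln(4/\epsilon))$.
\item[(c)] If $\cC$ is any polytope with $m$ facets, then $|\vertices(\cC)|\le(m+1)^{7\kappa}$.
\end{itemize}
\end{corollary}
\begin{proof}
Preimages of faces of $\cC$ are faces of $\cQ$, and each vertex of $\cC$ is the image of a vertex of $\cQ$~\cite[Lemma 5.1]{PW}. Hence $d:=\cdim(\cC)\le\cdim(\cQ)\le2\sqrt2\,\kappa$. We use the Sauer-Shelah lemma~\cite{Sauer,Shelah}: a subset of $\{0,1\}^N$ with more than $\sum_{j\le k}\binom Nj$ elements takes all $2^{k+1}$ patterns on some $k+1$ coordinates.

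(a) A suitable coordinate projection maps $\cC$ isomorphically onto a $0/1$ polytope in $\R^n$. If the vertices take all patterns on $k$ coordinates, then the corresponding faces $\{x_i=0\}$ and $\{x_i=1\}$ show that $k\le d$. So for all $t\in(0,1]$,
\begin{equation}\label{eq.sauer}
|\vertices(\cC)|\le\sum_{j\le d}\binom nj\le t^{-d}(1+t)^n\le t^{-d}e^{tn}.
\end{equation}
By~\eqref{eq.dmpw}, $n\le\dim\cQ\le2\kappa^2$. The choice $t=1/\kappa$ bounds the right-hand side by $\kappa^{3\kappa}e^{2\kappa}\le(2\kappa)^{3\kappa}$.

(b) The choice $t=\epsilon/4$ in~\eqref{eq.sauer} gives $d\ln(4/\epsilon)\ge(\ln2-\frac14)\,\epsilon n$, and $\ln2-\frac14>2\sqrt2/7$.

(c) Encode each vertex by the indicator vector of the facets that contain it. This encoding is injective. If all patterns occurred on $2d+2$ facets, then arranging these facets in pairs $G_i^{-1},G_i^{1}$ would give $\cdim(\cC)\ge d+1$. Hence $|\vertices(\cC)|\le\sum_{j\le2d+1}\binom mj\le(m+1)^{2d+1}$, and $2d+1\le7\kappa$.
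\end{proof}

\section{Examples}\label{sec.examples}

The following examples show how close our bounds come to the exact values.

\begin{example}[equality in Theorem~\ref{thm.cvol}]\label{ex.equality}
Let $\cC=[0,1]^n$ with the $\ell_1$ norm. The product rule~\cite[Theorem 3.1]{PW} gives $\Phi(\cC)=1$, uniform distributions give $\cvol(\cC)^2\ge2^n$, and $\vol(\cC)\vol(B^*)=2^n$. Next let $\cC=\conv\{\0,\mathbf e_1,\dots,\mathbf e_n\}$ with its intrinsic norm. Then $\Phi(\cC)=1$, $\vol(\cC)=1/n!$, and $\vol(B^*)=n+1$, while $\cvol(\cC)^2\ge(n+1)/n!$ by~\eqref{eq.cvol.flags}. In both cases~\eqref{eq.main} is an equality.
\end{example}

\begin{example}[simplex, unit balls, and Birkhoff polytope]
The table compares $\kappa$ in the standard Euclidean norm with the volume bound in Theorem~\ref{thm.volume}(b). All entries are asymptotic as the dimension $n$ grows. The facial distances are taken from~\cite{PW,DMPW}. The $p\times p$ Birkhoff polytope has $n=(p-1)^2$, diameter $\sqrt{2p}$, and $\vol^{1/n}\sim e/p$ by~\cite{CM}.
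\begin{center}
\begin{tabular}{lccc}
\toprule
polytope & $(\vol(\cC)/\vol(\Delta))^{1/n}$ & $\kappa(\cC)$ & $\kappa(\cC)/\text{bound}$\\
\midrule
standard simplex & $1$ & $\sqrt{n/2}$ & $2.07$\\
$\ell_1$ unit ball & $\sqrt2$ & $2\sqrt n$ & $4.13$\\
Birkhoff polytope & $n^{1/4}$ & $n^{3/4}/\sqrt2$ & $2.07$\\
$\ell_\infty$ unit ball & $\sqrt{2n}/e$ & $n$ & $5.62$\\
\bottomrule
\end{tabular}
\end{center}
\end{example}

\begin{example}[round polytopes]
Suppose $\cC$ contains an $\ell_2$ ball of radius $r$ and lies in one of radius $R$. Theorem~\ref{thm.volume}(a) gives $\kappa(\cC)\ge(2n/e)(r/R)^2$ in every norm. Thus a polytope that approximates the ball within a constant factor has $\kappa=\Omega(n)$, like the cube.
\end{example}

\begin{example}[zonotopes and base polytopes]
Suppose $\cC$ has the face lattice of a zonotope. Faces of zonotopes are centrally symmetric, so a facet of a face $F$ contains at most half of the vertices of $F$. Each vertex lies in at least $n!$ flags. Uniform distributions therefore give $\cvol(\cC)\ge2^{-n/2}|\vertices(\cC)|$, and~\eqref{eq.main.kappa} shows that in every norm
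\[
\kappa(\cC)\ge\frac{n}{2\pi e}\,|\vertices(\cC)|^{2/n}.
\]
The permutahedron is a zonotope with $(n+1)!$ vertices, so each of its realizations has $\kappa\ge n^3/(2\pi e^3)$ in every norm. These realizations include the base polytopes of all strictly submodular functions on $n+1$ elements~\cite{Shapley}.

The order $n^3$ is attained by the standard permutahedron in $\R^{n+1}$ with the $\ell_2$ norm. A proper face corresponds to a chain of at most $n$ sets $S$, and it is the zero set of $\sum_S\big(\sum_{i\in S}x_i-\binom{|S|+1}{2}\big)$. This function takes nonnegative integer values at the vertices. The norm of its gradient and the diameter are both at most $n\sqrt{n+1}$, so $\kappa\le n^2(n+1)$.
\end{example}

\section{A conjecture on the number of vertices}\label{sec.conjecture}

Corollary~\ref{cor.vertices} suggests that no polytope has many more vertices than a cube with a comparable condition number.

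\begin{conjecture}\label{conj}
There is a constant $c$ such that, in the Euclidean norm, every polytope $\cC$ has at most $e^{c\,\kappa(\cC)}$ vertices.
\end{conjecture}

Corollary~\ref{cor.vertices} and~\eqref{eq.dmpw} prove this up to a factor $\log(2\kappa)$ in the exponent for $0/1$ polytopes, and for polytopes whose number of facets is polynomial in the dimension. For general polytopes we can prove only the following weaker bound.

\begin{proposition}
In the Euclidean norm, a polytope with condition number $\kappa$ has at most $(2\kappa^2+1)\,e^{\pi\kappa^2/2}$ vertices.
\end{proposition}
\begin{proof}
Each vertex lies in at least $n!$ flags. By Theorem~\ref{thm.volume}(b),
\[
|\vertices(\cC)|\le(n+1)\fl(\cC)\le(n+1)\,(\pi e\kappa^2/n)^{n/2}.
\]
Now use $ex\le e^x$ with $x=\pi\kappa^2/n$, together with $n\le2\kappa^2$.
\end{proof}

Our methods do not settle Conjecture~\ref{conj} for a polytope in which every facet contains only a tiny fraction of the vertices. Its cubical dimension may be small, and a factor $2^{\cO(n)}$ in the number of flags changes the bounds of Sections~\ref{sec.flags} and~\ref{sec.volume} only by a constant factor.

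\end{document}
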